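# Finite Convergence of Cuts from Branching Trees: Decidability, Hardness, and the Number of Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when cuts from small branching trees, applied repeatedly, produce the convex hull of a feasible rational mixed-integer linear program (MILP) with bounded integer variables in finitely many steps. The cuts need not separate an LP optimum. We prove that, for any finite list of trees, the derivable inequalities form a finite union of relatively open rational polyhedral cones. The same holds for any feasible finite system of rational polyhedral disjunctions on a rational polytope. A *cell marking algorithm* computes this union and thereby decides finite convergence. It takes polynomial time when the total number of variables is fixed, and doubly exponential time in general. For explicitly given lists of trees, the problem is EXPTIME-hard. We also show that, with $p\ge1$ non-binary integer variables of ranges $2\le u_1\le\dots\le u_p$, trees with $2\prod_{j<p}(u_j-1)+2(p-1)$ leaves always suffice. This number is exact in the worst case when $u_p\ge\sum_{j<p}u_j+3$. Finally, we determine the number of leaves needed in three classical examples.

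*Key words:* Mixed-integer programming, disjunctive programming, cutting plane tree, finite convergence, decidability.

## 1. Introduction

Disjunctive cuts behave very differently for binary and for general integer variables. A mixed 0-1 program can be convexified one variable at a time (Balas 1979). For general integer variables, the same process reaches the convex hull in the limit but may never stop (Owen and Mehrotra 2001). Chen, Küçükyavuz and Sen (2011) restored finiteness by drawing each cut from the leaves of a growing *cutting plane tree*. Their tree may have as many as $\prod_j(u_j+1)$ leaves, and every feasible leaf adds a block to the cut generation LP. It is therefore natural to cap the number of leaves, and to allow a tree to be replaced by a new one while its cuts are kept.

Several criteria for finite convergence are known. Balas et al. (1989) characterize when a single pass through the disjunctions yields the hull. Andersen et al. (2010), Basu et al. (2012) and, most generally, Del Pia (2012) characterize finite derivability for families of lattice-free sets that include *all* splits. With all splits available, Bhardwaj and Narayanan (2026) construct polynomial derivations for pure integer programs in fixed dimension. These results do not cover repeated use of a finite list of multi-term disjunctions, such as the trees with at most $k$ leaves. To our knowledge, it was not known whether finite convergence is decidable in that setting. Running the process does not decide it, since there may be infinitely many distinct iterates.

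Assuming rational data, a nonempty feasible set and bounded integer variables, we study the following questions:

- What is the structure of the set of inequalities that a finite list of trees derives in finitely many steps?
- Can one decide whether the list reaches the convex hull, and at what cost?
- How many leaves per tree are needed in the worst case?

Sections 2–4 answer the first two questions, up to a gap between EXPTIME-hardness and doubly exponential time. In particular, the least sufficient number of leaves can be computed for every instance. Section 5 treats the third question. Two leaves suffice for binary variables, and the worst case is exactly $p+1$ for $p$ variables of range 2. For $p$ variables of range $U\ge3$, it is $(U-1)^{p-1}$ up to a factor $O(\sqrt p)$.

We caution that our derivations are cutting plane *proofs* in the sense of Basu et al. (2023): a cut need not remove the current LP optimum. The lower bounds on the number of leaves also apply when such a requirement is imposed.

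## 2. The Cone of Derivable Inequalities

Let $X_L\subseteq\mathbb R^n_+$ be a rational polyhedron whose description includes the bounds $0\le x_j\le u_j$ for $j\le n_1$, where the $u_j$ are positive integers. Assume that
$$X=X_L\cap(\mathbb Z^{n_1}\times\mathbb R^{n-n_1})$$
is nonempty. A *tree* starts from the box defined by these bounds and repeatedly divides a box into two nonempty boxes by a split $x_j\le q$ or $x_j\ge q+1$, with $j\le n_1$ and $q\in\mathbb Z$. Its leaves are the terms of a disjunction. We count all leaves, including those that miss $X_L$.

More generally, let $\mathcal D$ be a finite list of disjunctions $\bigcup_tB_{it}$, $i=1,\dots,J$, each with finitely many terms. Each term is described by finitely many inequalities $e(x)\ge0$, with $e$ rational and affine. Put $X_{\mathcal D}=X_L\cap\bigcap_i\bigcup_tB_{it}$. We assume:

**(A)** $X_{\mathcal D}\neq\emptyset$, and every function $e$ in the description of a term is bounded below on $X_L$.

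This holds for all lists of trees, and for all feasible lists when $X_L$ is a polytope. Define
$$\Phi_i(Q)=\operatorname{clconv}\bigcup_t(Q\cap B_{it}).$$
Starting from $Q_0=X_L$, apply $\Phi_1,\dots,\Phi_J$ cyclically to obtain polyhedra $Q_1,Q_2,\dots$. An inequality is *derivable* if it is valid for some $Q_r$. The operators are monotone and each $Q_r$ has a finite description, so this is the same as being obtainable by finitely many cuts, added one at a time with the disjunctions in any order. We say that $\mathcal D$ *terminates* if $Q_r=\operatorname{clconv}(X_{\mathcal D})$ for some $r$.

Let $\mathcal T_k$ be the list of all trees with at most $k$ leaves. For $k\ge2$ we have $X_{\mathcal T_k}=X$. The *leaf number* of the MILP is the least $k\ge2$ for which $\mathcal T_k$ terminates. It is finite, because one tree can fix all integer variables.

We work in the space $V$ of affine functions on $\mathbb R^n$, which has dimension $N=n+1$. Let $Q^*$ be the cone of functions that are nonnegative on $Q$. Let $E_{it}$ be the cone generated by the functions describing $B_{it}$. For $S\subseteq V$, put
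$$\Psi_i(S)=\bigcap_t(S+E_{it}).$$
The following lemma is Balas's disjunctive cut principle.

**LEMMA 1.** *Under (A), $\Phi_i(Q)^*=\Psi_i(Q^*)$ for every polyhedron $Q$ with $X_{\mathcal D}\subseteq Q\subseteq X_L$.*

*Proof.* The inclusion $\supseteq$ is immediate. Let $\alpha\in\Phi_i(Q)^*$. If $Q\cap B_{it}\ne\emptyset$, Farkas' lemma gives $\alpha\in Q^*+E_{it}$. Otherwise it gives $-1\in Q^*+E_{it}$. By (A), $X_{\mathcal D}$ is nonempty and closed under adding recession directions of $X_L$. Hence $\alpha$ is bounded below on $X_L$, and so on $Q$. Again $\alpha\in Q^*+E_{it}$. ∎

Put $G_r=Q_r^*$. The derivable inequalities form the convex cone $G=\bigcup_rG_r$. This union is increasing and there are finitely many terms, so
$$G=\Psi_i(G)\qquad\text{for all } i.\tag{1}$$
The cone $G$ need not be closed. We will show that a single hyperplane arrangement, computed from the data, determines which of its boundary points are missing.

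Let $\Gamma_0$ consist of the constant $1$, the coordinate functions, the functions describing $X_L$ and the terms, and the negatives of all these. Given $\Gamma_s$, let $\mathcal A_s$ be the arrangement of all linear hyperplanes of $V$ spanned by elements of $\Gamma_s$. Its *cells* are its relatively open faces, of all dimensions. Obtain $\Gamma_{s+1}$ by adding to $\Gamma_s$ the two primitive integer vectors on each line that is an intersection of hyperplanes of $\mathcal A_s$.

A cone has *level $s$* if it is generated by a subset of $\Gamma_s$. We use three facts.

- **(L1)** Sums, faces and linear spans of cones of level $s$ have level $s$.
- **(L2)** A cone of level $s$, and also its relative interior, is a union of cells of $\mathcal A_s$.
- **(L3)** Closures of cells of $\mathcal A_s$, and intersections of cones of level $s$, have level $s+1$.

Fact (L1) is clear. For (L2), extend a basis of the cone's span, chosen from $\Gamma_s$, to a basis of $V$ within $\Gamma_s$. Omitting one added vector at a time gives hyperplanes that cut out the span. Each facet of the cone, together with the added vectors, also spans a hyperplane of $\mathcal A_s$. For (L3), closed cells are pointed and their extreme rays are generated by elements of $\Gamma_{s+1}$. By (L2), an intersection of cones of level $s$ is a convex union of closed cells.

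**THEOREM 1.** *Assume (A). If $Z$ is a nonempty face of $G$ of codimension $c$ in $V$, then $\operatorname{cl}Z$ has level $(c+1)(N+2)$. Consequently, $G$ is a union of cells of $\mathcal A_{\bar s}$, where $\bar s=(N+1)(N+2)$.*

*Proof.* We use standard facts on convex sets that need not be closed (Rockafellar 1970, Sections 6 and 18). The relative interiors of the nonempty faces of $G$ partition $G$. Since $\operatorname{ri}Z=\operatorname{ri}\operatorname{cl}Z$, the second assertion follows from the first and (L2).

We prove the first assertion by induction on $c$. Put $W=\operatorname{span}Z$ and $s=c(N+2)$. Since $Z$ is a face, $G\cap W=Z$. Thus a face that strictly contains $Z$ has smaller codimension, and its closure has level $s$.

For each term, consider the convex cone
$$R_{it}=\{(g,e)\in G\times E_{it}: g+e\in W\}.$$
Let $Z_{it}$ and $F_{it}$ be the smallest faces of $G$ and $E_{it}$ that contain its two projections. Then $Z\subseteq Z_{it}$. Fix $(g_{it},e_{it})\in\operatorname{ri}R_{it}$, so that $g_{it}\in\operatorname{ri}Z_{it}$ and $e_{it}\in\operatorname{ri}F_{it}$. Call the term *inner* if $Z_{it}=Z$, and *outer* otherwise. For an inner term, every $(g,e)\in R_{it}$ has $g\in Z$ and $e\in W$.

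*Step 1: for every $i$,*
$$W=\bigcap_t(\operatorname{span}Z_{it}+\operatorname{span}F_{it}).\tag{2}$$
The inclusion $\subseteq$ is clear. Since $W=Z-Z$, there is a $z\in Z$ with $z-g_{it}-e_{it}\in Z$ for all $t$. Hence $z\in\operatorname{ri}Z_{it}+\operatorname{ri}F_{it}$ for all $t$. Let $v$ belong to the right side of (2). For small $\varepsilon>0$ and all $t$, we have $z\pm\varepsilon v\in Z_{it}+F_{it}$. By (1), both points lie in $G$. Their midpoint lies in the face $Z$, so both lie in $Z$, and $v\in W$.

*Step 2: $W$ has level $s+N$.* For a subspace $U\subseteq W$, define
$$\Theta_i(U)=\bigcap_{t\text{ inner}}(U+\operatorname{span}F_{it})\ \cap\bigcap_{t\text{ outer}}(\operatorname{span}Z_{it}+\operatorname{span}F_{it}).$$
By (2), $U\subseteq\Theta_i(U)\subseteq W$. Start from $U=\operatorname{span}(G_0\cap W)$. This has level 0, because $G_0\cap W=G_0\cap Z$ is a face of $G_0$. While some $\Theta_i(U)$ is larger than $U$, replace $U$ by it. There are at most $N$ replacements, so the final $U$ has level $s+N$.

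We show by induction on $r$ that this final $U$ contains $G_r\cap W$. Let $G_{r+1}=\Psi_i(G_r)$ and $\alpha\in G_{r+1}\cap W$. For each $t$, write $\alpha=g+e$ with $g\in G_r$ and $e\in E_{it}$. Then $g\in Z_{it}$ and $e\in F_{it}$. If the term is inner, then also $g\in G_r\cap W\subseteq U$. Thus $\alpha\in\Theta_i(U)=U$. It follows that $Z\subseteq U$, and so $U=W$.

*Step 3: a formula for $\operatorname{cl}Z$.* For every outer term, and for every map $\tau$ that selects one inner term from each disjunction, put
$$M_{it}=(\operatorname{cl}Z_{it}+E_{it})\cap W,\qquad M_\tau=(G_0\cap W)+\sum_i(E_{i\tau(i)}\cap W).$$
There may be no outer term, or no such map. We claim that
$$\operatorname{cl}Z=W\cap\bigcap_{(i,t)\text{ outer}}M_{it}\cap\bigcap_\tau M_\tau.\tag{3}$$
Each cone on the right has level $s+N+1$, so (3) completes the induction.

Clearly $Z\subseteq M_{it}$. Decomposing $\alpha$ along the inner term $\tau(i)$, as in Step 2, shows by induction that $G_r\cap W\subseteq M_\tau$ for all $r$. The right side of (3) is closed, so it contains $\operatorname{cl}Z$.

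For the converse, let $C^\vee$ denote the cone of linear functionals on $W$ that are nonnegative on $C\subseteq W$. Since $Z$ spans $W$, the cone $Z^\vee$ is closed and pointed, and is therefore generated by its extreme rays. It suffices to show that a generator $\nu$ of an extreme ray is nonnegative on the right side of (3).

Put $C_{it}=(G+E_{it})\cap W$. By (1), $Z=\bigcap_tC_{it}$ for each $i$, and these cones have a common interior point in $W$. Hence
$$Z^\vee=\sum_tC_{it}^\vee\qquad\text{for each } i$$
(Rockafellar 1970, Corollary 16.4.2). Since $\nu$ is extreme, each $i$ has a term $\tau(i)$ with $\nu\in C_{i\tau(i)}^\vee$.

Suppose one of these terms, say $(i,t)$, is outer. Let $g+e\in W$ with $g\in\operatorname{cl}Z_{it}$ and $e\in E_{it}$. For every $\varepsilon>0$,
$$(g+\varepsilon g_{it})+(e+\varepsilon e_{it})\in C_{it}.$$
Letting $\varepsilon\to0$ shows that $\nu\ge0$ on $M_{it}$.

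Otherwise all the terms $\tau(i)$ are inner. Then $\nu\ge0$ on $G_0\cap W\subseteq Z$ and on each $E_{i\tau(i)}\cap W\subseteq C_{i\tau(i)}$. Hence $\nu\ge0$ on $M_\tau$. ∎

**COROLLARY 1.** *Under (A), $\mathcal D$ terminates if and only if $G$ is closed.*

*Proof.* Take $Z=G$ in (3). Since $X_L$ is pointed, $W=V$, and all terms are inner. Thus
$$\operatorname{cl}G=\bigcap_\tau\Big(G_0+\sum_iE_{i\tau(i)}\Big).$$
By Lemma 1, applied to the single disjunction with terms $\bigcap_iB_{i\tau(i)}$, this cone is $X_{\mathcal D}^*$. If $G$ is closed, its finitely many generators lie in one $G_r$, and then $Q_r=\operatorname{clconv}(X_{\mathcal D})$. The converse is clear. ∎

For $\mathcal T_2$, the identity $\operatorname{cl}G=X^*$ is the limit theorem of Owen and Mehrotra (2001). Formula (3) extends it to every face of $G$.

**EXAMPLE 1. OM01.** In the example of Owen and Mehrotra (2001), both variables are integer and
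$$X_L=\{x\in[0,3]^2: 8x_1+12x_2\le27,\ 8x_1+3x_2\le18\}.$$
The hull is the triangle with vertices $(0,0)$, $(2,0)$ and $(0,2)$.

Take $\mathcal D=\mathcal T_2$. Single splits derive $x_1,x_2\le2$ and reduce the faces $x_1=2$ and $x_2=2$ to $(2,0)$ and $(0,2)$. Given $x_1+\theta x_2\le2$ with $0\le\theta<1$, the split $x_2\le1$ or $x_2\ge2$ then derives $x_1/(2-\theta)+x_2\le2$, and symmetrically. The coefficients $0,\frac12,\frac23,\dots$ tend to 1.

However, $(1,1)$ stays in the interior of every $Q_r$. The leaf containing it retains a short axis-parallel segment centered there. The convex hull of that segment with $(2,0)$ and $(0,2)$ is a neighborhood of $(1,1)$. Hence $G$ is $\operatorname{cone}\{x_1,\,x_2,\,2-x_1-x_2\}$ with the open ray through the last generator removed.

## 3. Cell Marking Algorithm

We now turn to the question of deciding termination. By Theorem 1, one derivable inequality certifies its entire cell. Algorithm 1 uses this to replace infinitely many rounds of cuts by a single step.

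---

**Algorithm 1** Cell marking algorithm

1. Construct the cells of $\mathcal A_{\bar s}$ and one rational sample point in each cell of $\mathcal A_{\bar s+1}$.
2. Let $S$ be the union of the cells of $\mathcal A_{\bar s}$ contained in $G_0$.
3. **While** some sample point $\alpha\notin S$ lies in $\Psi_i(S)$ for some $i$, add to $S$ the cell of $\mathcal A_{\bar s}$ that contains $\alpha$.
4. Return $S$. Report that $\mathcal D$ terminates if and only if $S$ is closed.

---

**PROPOSITION 1.** *Under (A), Algorithm 1 returns $G$ and correctly decides termination. For an explicit list and input length $L$, it takes time $L^{2^{O(N^2\log N)}}$. The leaf number of a feasible MILP of encoding length $L$ can be computed in time $(L+\sum_ju_j)^{2^{O(N^2\log N)}}$.*

*Proof.* By (1) and Theorem 1, $S\subseteq G$ throughout. The loop stops because there are finitely many cells. For a cell $C$ of $\mathcal A_{\bar s}$,
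$$C+E_{it}=\bigcup_{F\text{ face of }E_{it}}\operatorname{ri}(\operatorname{cl}C+F).$$
By (L1)–(L3), this is a union of cells of $\mathcal A_{\bar s+1}$. Hence so is $\Psi_i(S)$, as is $S$ itself. The stopping test therefore gives $\Psi_i(S)\subseteq S$ for all $i$. Since $G_0\subseteq S$, monotonicity yields $G\subseteq S$. Corollary 1 justifies line 4.

We have $|\Gamma_{s+1}|\le|\Gamma_s|^{N^2}$, and each level multiplies the encoding length of the vectors by $N^{O(1)}$. An arrangement of $h$ hyperplanes has at most $(2h+1)^N$ cells, which can be enumerated by linear programming. Each test $\alpha\in C+E_{it}$ is a linear feasibility problem, and closedness of $S$ is read from the sign vectors of the cells. Since $\bar s=O(N^2)$, the first bound follows.

For $\mathcal T_k$, the trees need not be listed. There are at most $\prod_j(u_j+1)^2$ boxes $B$, each with a cone $E_B$ generated by its bounds. Given $\alpha$, assign cost 1 to $B$ if $\alpha\in S+E_B$. Otherwise, assign it the minimum, over its splits, of the total cost of the two parts, or $\infty$ if it has no split. Then $\alpha\in\Psi_i(S)$ for some tree in $\mathcal T_k$ exactly when the initial box costs at most $k$. Trying all $k\le\prod_j(u_j+1)$ gives the second bound. ∎

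The returned cone also decides whether any given bound on an objective function has a finite derivation.

## 4. Hardness in Variable Dimension

The next result shows that no algorithm decides termination in polynomial time when the dimension varies.

**THEOREM 2.** *Deciding whether an explicitly given list $\mathcal D$ of trees terminates is EXPTIME-hard, and so is deciding whether it derives a given inequality. This holds for feasible pure integer programs with all $u_j\le10$, even if $X_{\mathcal D}=X$ and every tree has at most three leaves that meet $X_L$.*

*Proof. The source problem.* A machine has finitely many states and a tape $w\in\{0,1\}^I$, where $|I|\ge2$. Its *accepted* configurations form the least set that contains $(a_f,0)$ and is closed under given instructions of two kinds.

- A *write* $m=(a,i,\sigma,\sigma',a')$: if $w_i=\sigma$ and $(a',w[i\leftarrow\sigma'])$ is accepted, then so is $(a,w)$.
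- A *fork* $(a,a',a'')$ with three distinct states: if $(a',w)$ and $(a'',w)$ are accepted, then so is $(a,w)$.

Deciding whether $(a_0,0)$ is accepted is EXPTIME-hard, because it expresses alternating polynomial space (Chandra et al. 1981). The head position is stored in the state, the input is written first, and the tape is erased last. Several instructions for one state give existential choice.

*Tokens and rules.* The *tokens* are the states, the writes and the symbols $(i,\sigma)$. Each makes an assertion about a tape $w$:

- a state $a$ asserts that $(a,w)$ is accepted;
- a write $m$ asserts that $(a',w[i\leftarrow\sigma'])$ is accepted;
- a symbol $(i,\sigma)$ asserts that $w_i=\sigma$.

A set of tokens is *true* if some tape satisfies all its assertions. It is *broken* if, for some position $i$, it contains neither a symbol nor a write at $i$.

Let $\Lambda$ contain two *literals* $v^+,v^-$ for each token $v$, and let $\bar b$ denote the opposite of a literal $b$. Call $T\subseteq\Lambda$ *admissible* if it contains no opposite pair and $T^+=\{v:v^+\in T\}$ is true or broken. Subsets of admissible sets are admissible, and so are all singletons.

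We define the following rules. For each rule, $A$ denotes the set of its pivots and guards.

| Rule | For each | Pivots | Guards |
|---|---|---|---|
| 1 | write $m$ | $m^+$ | $(a')^+,\ (i,\sigma')^+$ |
| 2 | write $m$ | $(i,\sigma)^+$ | $m^+,\ (i,1-\sigma)^-$, and $v^-$ for all states and writes $v\ne m$ |
| 3 | write $m$ | $a^+$ | $m^+,\ (i,\sigma)^+$ |
| 4 | fork | $(a')^+,\ (a'')^+$ | $m^-$ for all writes $m$ |
| 5 | fork | $a^+$ | $(a')^+,\ (a'')^+$ |
| 6 | token $v$ | $v^-$ | none |

*Claim. If $A\subseteq T$, and for each pivot $b$ the set $T\setminus\{b\}$ is admissible and $\bar b\notin T$, then $T$ is admissible.*

Clearly $T$ has no opposite pair. In Rules 1, 3 and 5, the new assertion follows from the guards. In Rule 2, truth is preserved by resetting $w_i$ to $\sigma$, since no other assertion present depends on $w_i$. These four rules also preserve brokenness, because in Rules 1 and 2 a guard already covers position $i$. In Rule 4, either $T^+$ is broken or its symbols specify a whole tape. In the latter case both smaller sets are true for that tape, and hence so is $T^+$. Rule 6 does not change $T^+$. This proves the claim.

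For a token set $Y$, let $T_Y=\{v^+:v\in Y\}\cup\{v^-:v\notin Y\}$. Represent a configuration by the token set of its state and its tape symbols. Let $T_f$ and $T_0$ be the literal sets of $(a_f,0)$ and $(a_0,0)$. Call $T_f$ *reachable*. Call $T_Y$ reachable if, for some rule with $A\subseteq T_Y$, replacing any one pivot by its opposite gives a reachable set.

Every accepted configuration is reachable, by induction. For a write, start from the successor configuration, add $m$, delete $a'$ and $(i,\sigma')$, add $(i,\sigma)$, add $a$, and delete $m$. For a fork, apply Rules 4 and 5 and then delete $a'$ and $a''$.

*The integer program.* Use integer variables $y_\ell$ for $\ell\in\Lambda$, and $d_{\ell\ell'}=y_\ell-y_{\ell'}$ for $\ell\neq\ell'$. Write $\alpha_T=\sum_{\ell\notin T}y_\ell$ and impose
$$\sum_\ell y_\ell=3,\qquad-\tfrac12\le y_\ell\le4,\qquad\alpha_{T_f}\ge0.$$
The boxes are $[-1,4]$ for $y$ and $[-5,5]$ for $d$, and a translation makes all variables nonnegative. The integer hull is the simplex $\Delta=\{y\ge0:\sum_\ell y_\ell=3\}$.

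For a rule with pivot $b_1$, and possibly $b_2$, put $h_k=d_{b_k\bar b_k}$. Its tree first splits on $h_1\le0$ or $h_1\ge1$. It then splits the right child on $h_2$ in the same way, if there is a second pivot. Continuing to the right, it splits on $y_\ell\le-1$ or $y_\ell\ge0$ for each $\ell\notin A$. The leaves that meet $X_L$ are
$$B_1=\{h_1\le0\},\qquad B_2=\{h_1\ge1,\ h_2\le0\},$$
$$B_*=\{h_k\ge1\text{ for all }k,\ \ y_\ell\ge0\text{ for }\ell\notin A\},$$
where $B_2$ is present only for two pivots. Each of these leaves meets $\Delta$.

For every $b\notin T_0$, add two *closing trees* of the same shape, with the single pivot $b$. The first has $h_1=y_b$ and $A=T_0\cup\{b\}$. The second has $h_1=d_{b\bar b}$ and $A=\Lambda\setminus\{\bar b\}$.

Finally, add all two-leaf trees $h\le q$ or $h\ge q+1$, where $h$ is a variable and $q\ge0$. These force all differences and all nonnegative $y_\ell$ to be integral. Since some $y_\ell$ is positive, $X_{\mathcal D}=X$. The construction takes polynomial time.

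*If $(a_0,0)$ is accepted, the list terminates.* We first derive $\alpha_T\ge0$ for every reachable $T$, by induction. If $T'$ results from replacing $b_k$ by its opposite, then $\alpha_T=\alpha_{T'}-h_k$. This proves the inequality on $B_k$. It holds on $B_*$ because $A\subseteq T$. In particular, $\alpha_{T_0}\ge0$ is derivable.

The first closing trees now derive $\alpha_T\ge0$ for all $T\supseteq T_0$, using $\alpha_T=\alpha_{T\setminus\{b\}}-y_b$. This gives $y_b\ge0$ for all $b\notin T_0$. The second closing trees give $y_{\bar b}\ge0$. Thus $\Delta$ is reached.

*Otherwise $\alpha_{T_0}\ge0$ is not derivable.* Using $1=\frac13\sum_\ell y_\ell$, write every affine function uniquely as $\alpha=\sum_\ell\alpha_\ell y_\ell$. Let $H$ consist of 0 and all $\alpha$ with nonnegative coefficients whose zero set $\{\ell:\alpha_\ell=0\}$ is admissible. This is a convex cone. It contains $\alpha_{T_f}$, as well as $1$, $y_\ell+\frac12$ and $4-y_\ell$, whose coefficients are all positive. Hence it contains $G_0$. It does not contain $\alpha_{T_0}$. It remains to show that $Q^*\subseteq H$ implies $\Phi(Q)^*\subseteq H$ for each tree in the list.

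Suppose that $\alpha\in\Phi(Q)^*\setminus H$. Its coefficients are nonnegative, since $\Delta\subseteq\Phi(Q)$. Its zero set $T$ is not admissible, so no nonzero element of $H$ has zero coefficients throughout $T$. Below, Farkas' lemma supplies elements $g\in Q^*\subseteq H$ and nonnegative multipliers.

Consider first a rule tree or a closing tree.

- On $B_1$ we have $g=\alpha+\lambda h_1$, and $\lambda>0$ because $\alpha\notin H$. Then $g_{b_1}>0$, and $g$ vanishes on $T\setminus\{b_1\}$. So $T\setminus\{b_1\}$ is admissible, which forces $b_1\in T$. If $h_1=d_{b_1\bar b_1}$, then also $\alpha_{\bar b_1}\ge\lambda$, so $\bar b_1\notin T$.
- On $B_2$ we have $\alpha=g+\mu(h_1-1)-\lambda h_2$. The coefficient at $b_1$ reads $0=g_{b_1}+\frac23\mu$. Thus $\mu=0$, and the preceding conclusions hold for $b_2$ as well.
- On $B_*$ we have $\alpha=g+\sum_k\mu_k(h_k-1)+f$, where $f$ has nonnegative coefficients that vanish on $A$. Summing the coefficients at the pivots gives $0\ge\frac13\sum_k\mu_k$. Hence $\alpha=g+f$. Then $g$ vanishes on $T$, so $g=0$ and $A\subseteq T$.

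For a rule tree, the claim now makes $T$ admissible, a contradiction. For a closing tree, the admissible set $T\setminus\{b_1\}$ contains either $T_0$ or an opposite pair, which is again a contradiction.

Consider now a two-leaf tree $h\le q$ or $h\ge q+1$. Let $\Delta_T$ be the face of $\Delta$ on which $\alpha$ vanishes, and recall that $|T|\ge2$. If $h=0$ on $\Delta_T$, the left leaf gives $\alpha=g+\lambda(q-h)$. Evaluating on $\Delta_T$ shows that $\lambda q=0$ and that $g$ vanishes on $T$, so $g=0$. Then $\alpha=-\lambda h$, which is zero or has a negative coefficient. Both are impossible.

Otherwise the range of $h$ on $\Delta_T$ has length at least 3. Some point of $\Delta_T$ then strictly satisfies one of the two branching inequalities $e\ge0$. Evaluating $\alpha=g+\lambda e$ at that point gives $\lambda=0$. Hence $\alpha\in H$, a final contradiction. ∎

## 5. Worst-Case Number of Leaves

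We now address the third question. Suppose that $2\le u_1\le\dots\le u_p$, where $p\ge1$, and that all other integer variables are binary. Let $k^*(u)$ be the largest leaf number of a feasible MILP with these bounds and any number of continuous variables.

**THEOREM 3.** *Let $\beta(u)=2\prod_{j<p}(u_j-1)+2(p-1)$.*

*(a) We have $k^*(u)\le\beta(u)$, with equality if $u_p\ge\sum_{j<p}u_j+3$.*

*(b) If $u_1=\dots=u_p=2$, then $k^*(u)=p+1$.*

*(c) If $u_1=\dots=u_p=U\ge3$, then $k^*(u)\ge\dfrac{2(U-1)^{p-1}}{3\sqrt p}$.*

*Proof. Upper bounds.* Following Balas's facial argument, we process the faces $\Pi$ of $\prod_{j\le n_1}[0,u_j]$ in order of increasing dimension. Let $Q[\Pi]$ be the face of the current relaxation $Q$ that lies over $\Pi$. Our goal is $Q[\Pi]\subseteq\operatorname{clconv}(X)$. This already holds when $\Pi$ is a vertex.

Suppose it holds for all proper faces of $\Pi$. Let $\alpha\ge0$ be one of finitely many inequalities describing $\operatorname{clconv}(X)$. Let $S$ be the projection of $\{x\in Q[\Pi]:\alpha(x)<0\}$ onto the integer variables. Then $S$ is convex, contains no integer point, and lies in $\operatorname{ri}\Pi$.

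A tree whose leaves miss $S$ makes $\alpha\ge0$ valid on $Q[\Pi]$. Indeed, the nonempty intersections of $Q$ with the leaves share a recession cone, so their convex hull is closed. Moreover, a point over $\Pi$ can be a convex combination only of points over $\Pi$. It therefore suffices to find a small tree that misses $S$.

If a binary variable is free on $\Pi$, split on it. Otherwise let $j_1<\dots<j_d\le p$ be the free variables. For $j=j_1,\dots,j_{d-1}$, split off the leaves $x_j\le0$ and $x_j\ge u_j$. In the remaining box, enumerate the values of these variables. Each resulting box meets $\Pi$ in a segment, on which $S$ is empty or an interval without integers. One further split on $x_{j_d}$ avoids it. The number of leaves is at most
$$2\prod_{i<d}(u_{j_i}-1)+2(d-1)\le\beta(u).$$

In case (b), $S$ misses one of the $2^d$ closed orthants at the center of $\Pi$. Otherwise, choose a point of $S$ in each orthant. Taking convex combinations of pairs, one coordinate at a time, would put the center in $S$. Splitting off the $d$ facets of $\Pi$ opposite the missed orthant gives a tree with $d+1\le p+1$ leaves.

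*Lower bounds.* Fix the binary variables at zero. For (a) and (c), we use the pyramid argument of Cook et al. (1990). For an integer $\gamma$ with $0\le\gamma<\sum_{j\le p}u_j$, let
$$P=\Big\{x\in\prod_{j\le p}[0,u_j]:\ \gamma\le\sum_jx_j\le\gamma+1\Big\}.$$
This is a full-dimensional integral polytope with no interior integer point. Choose a rational $f\in\operatorname{int}P$ and let
$$X_L=\operatorname{conv}\big((P\times\{0\})\cup\{(f,1)\}\big),$$
where the last variable $z$ is continuous. The mixed-integer hull is $P\times\{0\}$. A relaxation that has a point with $z>0$ has such a point above every point of $\operatorname{int}P$. Hence the tree that first derives $z\le0$ has no leaf meeting $\operatorname{int}P$.

Two distinct integer points of $P$ that lie on no common facet of the box must belong to different leaves of this tree. Otherwise their midpoint lies in a leaf and in the interior of the box. If their coordinate sums differ, the midpoint is in $\operatorname{int}P$. If the sums agree, a small move from the midpoint, along a coordinate in which the points differ, enters $\operatorname{int}P$ without leaving the leaf.

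For (a), take $\gamma=\sum_{j<p}u_j+1$. Every integer $x'\in\prod_{j<p}[0,u_j]$ extends to two integer points of $P$, both with $0<x_p<u_p$. Take both extensions for each interior $x'$. Take one extension for each of the $2(p-1)$ vectors obtained from $(1,\dots,1)$ by moving one coordinate to a bound. These $\beta(u)$ points need distinct leaves.

For (c), the coordinate sum of a uniform point of $\{1,\dots,U-1\}^p$ has variance at most $p(U-1)^2/12$. By Chebyshev's inequality, at least two thirds of these points have their sums in an interval of length $(U-1)\sqrt p\ge2$. The integers in that interval are covered by at most $(U-1)\sqrt p$ pairs $\{\gamma,\gamma+1\}$. The best pair gives the stated bound.

For (b), assume $p\ge2$. Take $X_L=\{x\in[0,2]^p:\sum_jx_j\le p+\frac12\}$ and $o=(1,\dots,1)$. In a tree with at most $p$ leaves, some variable $x_i$ is not split on the path to $o$. If $o$ is interior to the current relaxation, the next relaxation therefore contains $o\pm\varepsilon\mathbf e_i$ for small $\varepsilon>0$. It also contains all the feasible points $o+\mathbf e_j-\mathbf e_{j'}$. Thus $o$ remains interior, and $\sum_jx_j\le p$ is never derived. ∎

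It is instructive to compare Theorem 3 with Jörg (2007), who allows half-spaces with arbitrary integer normals as terms. There, $2^{n_1}$ terms suffice regardless of the ranges, and exponentially many may be necessary. For trees that branch on variables, the requirement grows with the ranges. Each of the $p-1$ smallest ranges contributes its number of interior values, $u_j-1$, as a factor. The boundary values cost only an additive term.

## 6. Examples from the Literature

We return to the three examples solved by Chen et al. (2011).

**Example 1. OM01.** (cont.) Two leaves derive every valid inequality except $x_1+x_2\le2$, up to scaling. Once $x_1,x_2\le2$ have been derived, Theorem 3(b) applies with $p=2$. The leaf number is three.

**EXAMPLE 2. CKS90.** The relaxation of Cook et al. (1990) is the pyramid with apex $(\frac12,\frac12,\frac12)$ over the triangle with vertices $(0,0)$, $(2,0)$ and $(0,2)$. The third variable is continuous. Every two-leaf tree has a leaf containing $(1,\frac12)$ or $(\frac12,1)$, and both points are interior to the triangle. The pyramid argument rules out two leaves, so the leaf number is three by Theorem 3(b).

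**EXAMPLE 3. SS85.** All variables in the example of Sen and Sherali (1985) are binary, so its leaf number is two. The failure of convergence that they exhibit comes from the choice of cuts, and not from the size of the disjunctions.

Several questions remain. There is an exponential gap between Proposition 1 and Theorem 2, and Theorem 2 concerns prescribed lists rather than $\mathcal T_k$. We give no explicit bound on the number of rounds taken by a terminating list. For equal ranges $U\ge3$, a factor of order $\sqrt p$ separates our bounds on $k^*(u)$.

## References

Andersen, K., Q. Louveaux, R. Weismantel. 2010. An analysis of mixed integer linear sets based on lattice point free convex sets. *Mathematics of Operations Research* **35** 233–256.

Balas, E. 1979. Disjunctive programming. *Annals of Discrete Mathematics* **5** 3–51.

Balas, E., J. M. Tama, J. Tind. 1989. Sequential convexification in reverse convex and disjunctive programming. *Mathematical Programming* **44** 337–350.

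Basu, A., M. Conforti, M. Di Summa, H. Jiang. 2023. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. *Mathematical Programming* **198** 787–810.

Basu, A., G. Cornuéjols, F. Margot. 2012. Intersection cuts with infinite split rank. *Mathematics of Operations Research* **37** 21–40.

Bhardwaj, A., V. Narayanan. 2026. Split cuts in fixed integer dimensions. arXiv:2611.02169.

Chandra, A. K., D. C. Kozen, L. J. Stockmeyer. 1981. Alternation. *Journal of the ACM* **28** 114–133.

Chen, B., S. Küçükyavuz, S. Sen. 2011. Finite disjunctive programming characterizations for general mixed-integer linear programs. *Operations Research* **59** 202–210.

Cook, W., R. Kannan, A. Schrijver. 1990. Chvátal closures for mixed integer programming problems. *Mathematical Programming* **47** 155–174.

Del Pia, A. 2012. On the rank of disjunctive cuts. *Mathematics of Operations Research* **37** 372–378.

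Jörg, M. 2007. $k$-disjunctive cuts and a finite cutting plane algorithm for general mixed integer linear programs. arXiv:0707.3945.

Owen, J. H., S. Mehrotra. 2001. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Mathematical Programming* **89** 437–448.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

Sen, S., H. D. Sherali. 1985. On the convergence of cutting plane algorithms for a class of nonconvex mathematical programs. *Mathematical Programming* **31** 42–56.
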